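\documentclass[letterpaper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hK}{\widehat{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Sharp asymptotic rate and mixing time for the dissipative stabilization of square finite-energy grid states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
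We study the Lindblad equation with four dissipators that Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon introduced to stabilize exactly the square finite-energy Gottesman--Kitaev--Preskill code. For lattice constant $\eta$ and regularization parameter $\eps\to0$, they obtained a formal Lyapunov estimate with rate about $2\eta^4\eps^2$. On their whole parameter range, we prove that the equation is well posed and converges exponentially in diamond norm, with no energy constraint on the initial state. As $\eps\to0$, we prove that the convergence rate is $2\eta^2\eps\,(1+O(\eps^{1/3}))$, with matching upper and lower bounds. In the same limit the convergence has a cutoff: the worst-case mixing time is $(\log(1/\eps)+O(1))/(2\eta^2\eps)$.
\end{abstract}

\section{Introduction}

The Gottesman--Kitaev--Preskill (GKP) code~\cite{GKP} stores a qudit in grid states of an oscillator. One way to protect it is to engineer a reservoir that drives the oscillator back to the codespace~\cite{RSG}. The speed of this return determines how long state preparation takes, and it is the quantity against which noise rates must be compared.

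Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon~\cite{S22} found four jump operators $V_k$ that vanish exactly on the finite-energy codespace. Their main theorem states that the mean of $W=\sum_kV_k^\dagger V_k$ decays at least at a rate $\kappa=2\eta^4\eps^2+O(\eps^3)$. It is an a priori estimate, computed as in finite dimension. It leaves open the existence of solutions, the convergence of the state in norm, and the true size of the rate.

Later work turned to dissipators that are truncated at first order in $\eps$. These are easier to implement, but they stabilize the code only approximately. For them, periodic functions of one quadrature obey a closed diffusion equation on the circle, and stabilizer expectation values relax at a rate of order $\eps$~\cite{S23,S25}. A variant with two dissipators is analysed in~\cite{RRS}, where the passage from the Lindblad equation to the estimates is still formal. These convergence results concern periodic observables and do not control the state in trace norm. Rigorous theories of well-posedness, regularization and convergence exist for jump operators that are polynomial in the quadratures, notably for cat qubits~\cite{ASR,GMR,CGM,LR}. They do not cover the $V_k$, which grow exponentially. To our knowledge, the estimate of~\cite{S22} has remained the best one for the exact dynamics.

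We determine the asymptotic speed of this dynamics. Section~\ref{sec:model} fixes the notation. In section~\ref{sec:conv}, theorem~\ref{thm:one} makes the estimate of~\cite{S22} rigorous on its full range and turns it into convergence in diamond norm. Theorem~\ref{thm:two}, our main result, concerns small $\eps$. It gives a Lyapunov function with rate $2\eta^2\eps(1+o(1))$, shows that this rate is optimal including its constant, and locates the mixing time. Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{The finite-energy code and its Lindblad dissipators}\label{sec:model}

Let $Q,P$ be position and momentum on $L^2(\mathbb R)$, with $[Q,P]=i$. Fix an integer $d\ge1$, and let $\eta=\sqrt{2\pi d}$ and $\eps>0$. The codespace $\cC$ is the $d$-dimensional space spanned by the images under $e^{-\eps(Q^2+P^2)/2}$ of the Dirac combs on $\eta(\mathbb Z+r/d)$, $0\le r<d$. Let $\Pi$ be the orthogonal projector on $\cC$ and $\Pi^\perp=I-\Pi$. Set
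\[
a=\eta^2\sinh2\eps,\qquad h=a/2,\qquad \delta=\eta^2\sinh^2\eps .
\]
Note that $\delta\le\min(h,h^2)$. The scaled quadratures
\[
x_1=\eta\cosh(\eps)Q,\quad \xi_1=\eta\sinh(\eps)P,\quad x_2=\eta\cosh(\eps)P,\quad \xi_2=-\eta\sinh(\eps)Q
\]
satisfy
\[
[x_j,\xi_j]=ih,\quad[\xi_1,\xi_2]=i\delta,\quad[x_1,x_2]=i(2\pi d+\delta),\quad[x_1,\xi_2]=[x_2,\xi_1]=0 .
\]
Throughout, $j\in\{1,2\}$ and $k,l\in\{1,2,3,4\}$. Put $z_j=x_j+i\xi_j$, $z_{j+2}=-z_j$, and
\[
U_k=e^{iz_k},\qquad V_k=U_k-I,\qquad W=\sum_kV_k^\dagger V_k .
\]
The $V_k$ commute with one another and vanish on $\cC$. The equation of~\cite{S22} is
\begin{equation}\label{eq:L}
\frac{d}{dt}\rho_t=\cL(\rho_t)=\sum_kV_k\rho_tV_k^\dagger-\tfrac12(W\rho_t+\rho_tW).
\end{equation}
We write $e^{t\cL}$ for its minimal semigroup~\cite{Davies}, whose construction is recalled in appendix~\ref{app:one}, and $\rho_t=e^{t\cL}\rho_0$. If the minimal semigroup preserves the trace, it is the only quantum dynamical semigroup that solves the equation in the weak sense~\cite{CF}.

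Define
\begin{gather*}
\alpha=\cos2\delta-\sin2\delta-e^{-a},\qquad \beta=1-e^{-a}(\cos2\delta+\sin2\delta),\\
\kappa=\alpha-e^{-a/2}\beta,\qquad \mu=\alpha+\beta .
\end{gather*}
The number $\kappa$ is the rate of~\cite[Theorem~1]{S22}, rearranged. Our standing assumption is
\begin{equation}\tag{H}\label{H}
\delta<\pi/4\quad\text{and}\quad\kappa>0 .
\end{equation}
It covers the range of~\cite{S22}, namely $d\in\{1,2\}$ and $0<\eps\le1/(2\eta)$: there $\delta<0.26$, and $\kappa>0$ by Theorem~1 and Remark~1 of that paper. We have $\cos2\delta+\sin2\delta\le1+2\delta<e^a$ and
\[
\beta-\alpha=(1-\cos2\delta)(1+e^{-a})+(1-e^{-a})\sin2\delta .
\]
Hence \eqref{H} gives $0<\kappa<\alpha\le\beta\le1-e^{-a}$, and in particular $2\kappa<\mu\le2a$. As $a\to0$, uniformly in $d$,
\[
\alpha=a+O(a^2),\qquad \beta=a+O(a^2),\qquad \kappa=\tfrac12a^2+O(a^3).
\]
So \eqref{H} also holds for every $d$ once $a$ is small.

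\section{Exponential convergence at the optimal rate}\label{sec:conv}

When $\cP=\lim_{t\to\infty}e^{t\cL}$ exists, we measure convergence by half the diamond distance,
\[
\Delta(t)=\tfrac12\sup_\rho\big\|\big((e^{t\cL}-\cP)\otimes\mathrm{id}\big)(\rho)\big\|_{\rm tr}.
\]
The supremum is over all states of the oscillator and a finite-dimensional reference system.

\begin{theorem}\label{thm:one}
Assume \eqref{H}. Then $W$ is self-adjoint on $D(\cosh2\xi_1)\cap D(\cosh2\xi_2)$, its kernel is $\cC$, and $W\ge\mu\Pi^\perp$. The semigroup $e^{t\cL}$ preserves the trace. For every density operator $\rho_0$ and every $t>0$,
\begin{equation}\label{eq:one}
\Tr(W\rho_t)\le\min\Big\{e^{-\kappa t}\Tr(W\rho_0),\ \frac{16}{\kappa t}\Big\}.
\end{equation}
The limit $\cP$ exists and is a quantum channel projecting onto the operators supported on $\cC$. Moreover $\Delta(t)\le C_{\eps,d}\,e^{-\kappa t}$ for some finite $C_{\eps,d}$.
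\end{theorem}

\begin{theorem}\label{thm:two}
There are absolute constants $a_0,C_0,C>0$ with the following property. Let $d\ge1$ and $\eps>0$ satisfy $a=\eta^2\sinh2\eps\le a_0$, and set $\gamma_\pm=a(1\pm C_0a^{1/3})$.
\begin{enumerate}
\item[(i)] There is an operator $F$ with $C^{-1}aW\le F\le CW$ such that, whenever $\Tr(W\rho_0)<\infty$,
\[
\frac d{dt}\Tr(F\rho_t)\le-\gamma_-\Tr(F\rho_t)\quad\text{for almost every }t .
\]
Furthermore $\Tr(W\rho_t)\le Ca^{-1/2}e^{-\gamma_-t}\Tr(W\rho_0)$ for all $t\ge0$.
\item[(ii)] Every density operator $\rho_0$ satisfies $\Tr(\Pi^\perp\rho_t)\le Ca^{-1}e^{-\gamma_-t}$ for all $t\ge0$, and
\[
\Delta(t)\le C(1+\tau)e^{-\tau}\qquad\text{whenever }\ \tau=\gamma_-t-\log(1/a)\ge0 .
\]
\item[(iii)] There is a pure Gaussian initial state for which, at all times $t\ge0$,
\[
\Tr(W\rho_t)\ge e^{-\gamma_+t},\qquad \Tr(\Pi^\perp\rho_t)\ge\max\big\{C^{-1}e^{-\gamma_+t},\ 1-Ca\,e^{at}\big\}.
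\]
\end{enumerate}
\end{theorem}

The proofs are given in appendices~\ref{app:one} and~\ref{app:two}. Part (i) replaces the rate $\kappa\sim a^2/2$ by $\gamma_-\sim a$. By (iii), no Lyapunov function comparable to $W$ has a rate above $\gamma_+$, whatever the constants of comparison.

Since $\Delta(t)\ge\Tr(\Pi^\perp\rho_t)$, parts (ii) and (iii) place the exponential decay rate of $\Delta$ in $[\gamma_-,\gamma_+]$. They also give, for every fixed $r\in(0,1)$ and $a\to0$,
\[
\inf\{t:\Delta(t)\le r\}=\frac{\log(1/a)+O_r(1)}{a}.
\]
Thus $\Delta$ falls from nearly $1$ to nearly $0$ in a window of width $O(1/a)$ around $\log(1/a)/a$. This is a cutoff; see~\cite{KRW} for this notion in quantum systems. For the qubit ($d=2$), the rate is asymptotic to $8\pi\eps$, against the earlier lower bound $32\pi^2\eps^2$, and the mixing time is asymptotic to $\log(1/\eps)/(8\pi\eps)$.

\begin{remark}\rm
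The following picture motivates the proof and is not used in it. For small $a$, each $x_j$ modulo $2\pi$ behaves like a diffusion with generator $h^2\partial_x^2-a\sin x\,\partial_x$, like those found in~\cite{S23,S25} for the truncated dissipators. Near the unstable point $x=\pi$, $W$ is almost stationary, which explains the small value of $\kappa$. Yet the diffusion leaves that point in a time $\log(1/a)/(2a)$, and it needs the same time again to contract to the width $\sqrt a$ of a code peak. Both logarithmic times are familiar for classical small-noise diffusions~\cite{Kifer,BJ}. Our $F$ is a version of $W$ with a weight peaked at $x=\pi$, in the spirit of the weighted intertwining relations of~\cite{BoJo}. For \eqref{eq:L} the equation for periodic observables is not closed. The work consists in bounding the remainders by operators that vanish exactly on $\cC$.
\end{remark}

\section{Concluding remarks}\label{sec:end}

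Theorem~\ref{thm:two} settles the leading behaviour of the rate and of the mixing time as $\eps\to0$. Its constants are not optimized, and the proof yields a very small $a_0$. At moderate $\eps$, the explicit guarantee is the one in theorem~\ref{thm:one}. We do not know the true size of the relative correction to the rate, which we bound by $O(a^{1/3})$. Other lattices are not treated here, and neither is the suppression of logical errors under photon loss observed numerically in~\cite{S22}.

\appendix

\section{Proof of theorem~\ref{thm:one}}\label{app:one}

We write $G[\psi]=\av{\psi,G\psi}$, $\av G_t=\Tr(G\rho_t)$ and $\re G=(G+G^\dagger)/2$. Inequalities between operators are meant as quadratic forms.

\subsection{Domains}

For $s\ge0$, let $\cH^s=D(\cosh s\xi_1)\cap D(\cosh s\xi_2)$, with $\|\psi\|_s^2=\sum_{j,\pm}\|e^{\pm s\xi_j}\psi\|^2$. Let $\cE$ be the space of entire functions that decay faster than any exponential, uniformly on each horizontal strip. Complex translations and multiplication by exponentials preserve $\cE$. So the Glauber identity $e^Ae^B=e^{[A,B]/2}e^{A+B}$ holds on $\cE$ for all complex linear combinations $A,B$ of $Q,P$.

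The space $\cE$ is dense in $\cH^s$. Indeed, $e^{rP}e^{-Q^2/n}=e^{-(Q-ir)^2/n}e^{rP}$ on $D(e^{rP})$, so $e^{-Q^2/n}\to I$ strongly on $\cH^s$. The same holds for $e^{-P^2/n}$, and $e^{-P^2/n}e^{-Q^2/n}$ maps $L^2$ into $\cE$.

For $u,v\in\mathbb R^2$, call $e^{iu\cdot x+v\cdot\xi}$ a \emph{monomial of order} $|v_1|+|v_2|$. For $\psi\in\cE$, the continuous function $\chi(v)=\|e^{v\cdot\xi}\psi\|^2$ is convex, because
\[
\chi\big(\tfrac{v+v'}2\big)=|\av{e^{v\cdot\xi}\psi,e^{v'\cdot\xi}\psi}|\le\tfrac12\big(\chi(v)+\chi(v')\big).
\]
Hence $\chi(v)\le\|\psi\|_s^2$ when $|v_1|+|v_2|\le s$. It follows that a monomial of order $r$ is bounded from $\cH^{s+r}$ to $\cH^s$, and that it defines a bounded form on $\cH^s\times\cH^{s'}$ when $s+s'\ge r$. We therefore compute on $\cE$ and extend by continuity.

\emph{Self-adjointness.} Let $A=2\cosh2\xi_1$ and $B=2\cosh2\xi_2$. On $\cH^2$,
\[
\re\av{A\psi,B\psi}=\cos(2\delta)\sum\chi(\pm1,\pm1)\ge0 ,
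\]
where the sum is over the four choices of signs. We show that $A+B$ is onto by the classical Yosida approximation argument (cf.~\cite{Okazawa}). Given $f\in L^2$ and $n\ge3$, put
\[
J_n=(I+B/n)^{-1},\qquad \phi_n=(A+BJ_n)^{-1}f,\qquad \psi_n=J_n\phi_n .
\]
In the variable $\xi_2$, $D(A)$ is the Hardy space of the strip $|\im\xi_2|<2\delta$. Since $4\delta<\pi$, the function $(1+2\cosh(2\xi_2)/n)^{-1}$ is bounded and holomorphic on that strip. So $\psi_n\in\cH^2$ and $B\psi_n=n(\phi_n-\psi_n)\in D(A)$, and
\[
\re\av{A\phi_n,B\psi_n}=\re\av{A\psi_n,B\psi_n}+\tfrac1nA[B\psi_n]\ge0 .
\]
Thus $\|A\phi_n\|^2+\|B\psi_n\|^2\le\|f\|^2$ and $\phi_n-\psi_n\to0$. A weak limit point $\psi$ of $\phi_n$ lies in $\cH^2$ and solves $(A+B)\psi=f$. Being symmetric and onto, $A+B$ is self-adjoint on $\cH^2$, and $\|(A+B)\psi\|\ge\|\psi\|_2$.

The difference $W-e^{-h}(A+B)$ has order one, and $\|\psi\|_1^2\le2\|\psi\|\|\psi\|_2$. By the Kato--Rellich theorem, $W$ is self-adjoint on $\cH^2$. Its form domain is $\cH^1$, since $W[\psi]+\|\psi\|^2$ is equivalent to $\|\psi\|_1^2$.

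\emph{Kernel.} We have $\cC\subset\cE$ and $\cC\subset\ker W$. Conversely let $\psi\in\ker W$, and put $L=\eta\cosh\eps$, $L'=\eta\sinh\eps$. The function $\vartheta(q)=e^{L'q^2/(2L)}\psi(q)$ is holomorphic for $|\im q|<2L'$. The equations $U_2\psi=\psi$ and $U_1\psi=\psi$ become
\[
\vartheta(q+L)=\vartheta(q),\qquad \vartheta(q+iL')=e^{\pi d(L'-2iq)/L}\vartheta(q).
\]
The Fourier coefficients of $\vartheta$ therefore satisfy $\vartheta_{n+d}=e^{-\pi(2n+d)L'/L}\vartheta_n$. So $\dim\ker W\le d$, and $\ker W=\cC$.

\subsection{Inequalities for $W$}

Call a symmetric operator $G$ \emph{admissible} if it is bounded from $\cH^2$ to $L^2$ and its form is bounded on $\cH^1$. For such $G$,
\[
\cL^*(G)[\psi]=\sum_kG[V_k\psi]-\re\av{G\psi,W\psi}
\]
is a bounded form on $\cH^2$. We prove
\begin{gather}
\cL^*(W)\le-\kappa W,\qquad \cL^*(W)\le-\tfrac{\kappa}{16}W^2,\label{eq:W1}\\
\cL^*(W)\le\beta W-\tfrac\alpha{16}W^2,\qquad \cL^*(W)\le-\mu W+\tfrac\beta2W^2 .\label{eq:W2}
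\end{gather}
The first of the four is the inequality of~\cite{S22}, and we start from the same identity as that paper.

Let $\Sigma[\psi]=\sum_{k,l}\|V_kV_l\psi\|^2$, so that $\cL^*(W)=\Sigma-W^2$. Put
\[
w_k=U_k^\dagger V_k\psi,\qquad n=\sum_k\|w_k\|^2,\qquad m=2\re\sum_j\av{w_j,w_{j+2}}.
\]
Since the $V_k$ commute,
\[
\cL^*(W)[\psi]=-\sum_{k,l}\av{V_k\psi,[V_k,V_l^\dagger]V_l\psi}=\sum_{k,l}\big(e^{-[z_k,z_l^\dagger]}-1\big)\av{w_k,w_l}.
\]
Here $[z_j,z_j^\dagger]=a$ and $[z_1,z_2^\dagger]=i(2\pi d+2\delta)$. The terms with $k-l$ even add up to $(e^{-a}-1)n+(e^a-1)m$. The others add up to
\[
2\re\big\{(\cos2\delta-1)\av{w_1+w_3,w_2+w_4}-i\sin2\delta\,\av{w_1-w_3,w_2-w_4}\big\},
\]
which is at most $(1-\cos2\delta)(n+m)+(n-m)\sin2\delta$. Therefore
\begin{equation}\label{eq:master}
\cL^*(W)[\psi]\le-\alpha n+\beta e^am .
\end{equation}

Write $U_j^s=e^{isz_j}$, and define
\[
D_j=U_j^{1/2}-U_j^{-1/2},\qquad f_j=D_j\psi .
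\]
Then $V_j\psi=U_j^{1/2}f_j$ and $V_{j+2}\psi=-U_j^{-1/2}f_j$. The Glauber identity gives $\|w_j\|^2=e^{-a/8}\|e^{-3\xi_j/2}f_j\|^2$, $\|w_{j+2}\|^2=e^{-a/8}\|e^{3\xi_j/2}f_j\|^2$, and
\begin{equation}\label{eq:WD}
W=2e^{-a/8}\sum_jD_j^\dagger\cosh(\xi_j)D_j .
\end{equation}
So $W[\psi]\le n$. Since $W\psi=\sum_k(w_k-V_k\psi)$, we also get $\|W\psi\|^2\le16n$.

From $U_j^{-1}V_j=-V_{j+2}$ we find $e^a\av{w_j,w_{j+2}}=\av{V_{j+2}\psi,V_j\psi}=-e^{a/8}\av{f_j,e^{ix_j}f_j}$. This yields three bounds:
\[
e^am\le e^{-a/2}n,\qquad e^am\le W[\psi],\qquad e^am\le\tfrac12\Sigma[\psi]-W[\psi].
\]
The first is the Cauchy--Schwarz inequality applied to $e^{ix_j}=e^{-3a/4}e^{3\xi_j/2}e^{ix_j}e^{-3\xi_j/2}$. The second is immediate. The third uses $V_j+V_{j+2}=-V_jV_{j+2}$.

Inserted in \eqref{eq:master}, the first bound gives \eqref{eq:W1}, hence $\Sigma\le(1-\kappa/16)W^2$. The second gives the first half of \eqref{eq:W2}. The third gives $\cL^*(W)\le-\mu W+\frac\beta2\Sigma$, which implies the second half. It also implies $W^2\ge\mu W+(1-\beta/2)\Sigma\ge\mu W$, that is, $W\ge\mu\Pi^\perp$.

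\subsection{Solutions}

Let $S_t=e^{-tW/2}$. The minimal solution of \eqref{eq:L} is $\rho_t=\sum_{n\ge0}\rho^{(n)}_t$, where
\[
\rho_t^{(0)}=S_t\rho_0S_t,\qquad \rho_t^{(n)}=\sum_k\int_0^tS_{t-s}V_k\rho_s^{(n-1)}V_k^\dagger S_{t-s}\,ds .
\]
It defines a strongly continuous semigroup of completely positive contractions on the trace class~\cite{Davies}.

Suppose $\av W_0<\infty$. For admissible $G$ and $\psi\in\cH^1$, we have $G[S_t\psi]+\int_0^t\re\av{GS_s\psi,WS_s\psi}ds=G[\psi]$. Writing $\av\cdot^{(n)}_t$ for expectations in $\rho_t^{(n)}$, we deduce
\[
\av G_t^{(n)}+\int_0^t\av{\re(GW)}_s^{(n)}ds=\int_0^t\Big\langle\sum_kV_k^\dagger GV_k\Big\rangle_s^{(n-1)}ds ,
\]
with right-hand side $\av G_0$ when $n=0$. Take first $G=W$, for which all terms are nonnegative. By induction,
\[
\av W_t^{(n)}+\int_0^t\av{W^2}_s^{(n)}ds\le(1-\kappa/16)^n\av W_0 .
\]
So for every admissible $G$ the integrals converge absolutely and can be summed over $n$. This gives
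\begin{equation}\label{eq:dynkin}
\av G_t=\av G_0+\int_0^t\av{\cL^*(G)}_s\,ds .
\end{equation}
If $G$ is a $C^1$ function of time with admissible values, the product rule adds $\partial_sG$ to $\cL^*(G)$.

Taking $G=I$ shows that the trace is preserved. Taking $G=W$, with \eqref{eq:W1} and $\av{W^2}\ge\av W^2$, gives \eqref{eq:one}. In the same way, the first inequality of \eqref{eq:W2} gives
\begin{equation}\label{eq:down}
\av W_t\le\frac{16\beta}{\alpha(1-e^{-\beta t})}.
\end{equation}
Trace preservation, \eqref{eq:one} and \eqref{eq:down} extend to all $\rho_0$, by density and lower semicontinuity of $\rho\mapsto\Tr(W\rho)$.

\subsection{Convergence in diamond norm}

Let $p(t)=\sup_{\rho_0}\av{\Pi^\perp}_t$. By \eqref{eq:one}, $p(t)\le16\mu^{-1}e^{1-\kappa t}$ for $t\ge1/\kappa$. In this subsection, $C'$ denotes constants that depend only on $a$ and stay bounded for $a\le1$. We have
\[
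V_kV_k^\dagger=V_k^\dagger V_k+(e^a-1)U_k^\dagger U_k\le C'(W+a).
\]
With $W\ge\mu\Pi^\perp$ and $\mu\le2a$, the spectral theorem gives
\[
\|\Pi V_k\|^2\le C'a,\qquad \|\Pi^\perp S_uV_k\|^2\le C'(a+1/u)e^{-\mu u}\quad(u>0).
\]
Now allow a reference system, which does not affect $p$. For $t\ge t_0>0$, Duhamel's formula and $V_k=V_k\Pi^\perp$ give
\[
\rho_t=S_{t-t_0}\rho_{t_0}S_{t-t_0}+\sum_k\int_{t_0}^tS_{t-s}V_k\,(\Pi^\perp\rho_s\Pi^\perp)\,V_k^\dagger S_{t-s}\,ds .
\]
Since $\Pi S_u=\Pi$, the block $\Pi\rho_t\Pi$ moves in trace norm at speed at most $C'ap(t)$, so it converges. The block $\Pi^\perp\rho_t\Pi^\perp$ has trace norm at most $p(t)$. The two norm bounds above control the off-diagonal blocks. Hence $\cP$ exists, has the stated properties, and
\begin{equation}\label{eq:diamond}
\Delta(t)\le p(t)+C'a\int_t^\infty p(s)\,ds+e^{-\mu(t-t_0)/2}+C'\int_{t_0}^t\Big(a+\sqrt{\tfrac a{t-s}}\Big)e^{-\mu(t-s)/2}p(s)\,ds .
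\end{equation}
As $\kappa<\mu/2$, the choice $t_0=1/\kappa$ completes the proof.\qed

\section{Proof of theorem~\ref{thm:two}}\label{app:two}

From now on $a=2h$ is smaller than an absolute constant, and all constants are absolute. For Hermitian $G$ and $G'\ge0$, the notation $G=O(G')$ means $\pm G\le CG'$. Set
\[
K=\sum_j(\cosh\xi_j-1),\qquad \Lambda=\sum_j\sinh^2\xi_j\cosh\xi_j\ \ge 2K .
\]
For $G\in\{I,K,\Lambda\}$ and for a real periodic function $g$, define
\[
\widehat G=\sum_jD_j^\dagger GD_j,\qquad \widehat g=\sum_jD_j^\dagger g(x_j)D_j .
\]
All these operators vanish on $\cC$.

A \emph{weight} is a $2\pi$-periodic function $g$, real on $\mathbb R$ and holomorphic for $|\im x|<\sqrt h/2$, such that $|g|+|g'\sin x|$ is bounded on that strip by an absolute constant. For $|s|\le2$ we have
\begin{equation}\label{eq:shift}
e^{s\xi_j}g(x_j)=g(x_j-ish)e^{s\xi_j}.
\end{equation}
So $g(x_j)$ is uniformly bounded on $\cH^s$ for $0\le s\le2$, and $\widehat g$ is admissible. So are $K$ and $\hK$. Lemmas~\ref{lem:comp}--\ref{lem:inter} in appendix~\ref{app:ineq} compare these operators with $W$ and compute $\cL^*$ on them, in terms of
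\[
\cA g=\tfrac h2g''-\sin x\,g'-cg,\qquad c(x)=1+\cos x .
\]

\subsection{The Lyapunov function}

We use the functions
\[
\Gamma=e^{-2c/h},\qquad g_b=(1+c/b)^{-2/3}\quad(h\le b\le1).
\]
For real $x,y$ with $|y|\le1$,
\begin{equation}\label{eq:strip}
\re c(x+iy)\ge c(x)-y^2,\qquad |\sin(x+iy)|^2\le2c(x)+2y^2 .
\end{equation}
Together with $\Gamma'/\Gamma=2\sin x/h$ and $g_b'/g_b=\frac23\sin x/(b+c)$, this shows that $\Gamma$ and $g_b$ are weights.

Since $\cA g=(\frac h2g'-g\sin x)'-g$, we have $\cA\Gamma=-\Gamma$. On $\mathbb R$, the identity $\sin^2x=c(2-c)$ gives
\[
\frac{g_b''}{g_b}=\frac{10\sin^2x}{9(b+c)^2}+\frac{2\cos x}{3(b+c)}\le\frac3{b+c},\qquad \frac{g_b'}{g_b}\sin x+c\ge\frac{4c}{3(b+c)} .
\]
Consequently
\begin{equation}\label{eq:gb}
\cA g_b\le\frac{2h-\frac43c}{b+c}\,g_b,\qquad\text{and also}\qquad g_b\ge\tfrac13b^{2/3}.
\end{equation}
For $b=h$, the fraction is at most $-5/4$ where $c\ge39h$. Elsewhere it is at most $2$, and $\Gamma$ is bounded below. Thus $\cA g_h\le-\frac54g_h+C\Gamma$.

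Put $X=\widehat\Gamma$, $Y=\widehat{g_h}$, $Z=\hK$ and $\nu=h^{1/3}$. Then $h\hI\le3\nu Y$ and $\hL\ge2Z$. By lemma~\ref{lem:inter}, there is a constant $C_1\ge1$ such that
\begin{align}
\pm\big(\cL^*(X)+aX\big)&\le C_1a(\hL+\nu Y),\label{eq:X}\\
\cL^*(Y)&\le-\tfrac54aY+C_1a(X+\hL+\nu Y),\label{eq:Y}\\
\cL^*(Z)&\le-\tfrac54aZ-\tfrac14a\hL+C_1a\nu Y.\label{eq:Z}
\end{align}
Let
\[
C_2=16C_1+64C_1^2,\qquad N=C_2\nu Y+8C_1Z,\qquad \omega=C_1C_2\nu .
\]
Take $a$ so small that $\omega\le1/8$, and fix $C_0$ by $\gamma_\pm=a(1\pm\omega)$. Since $C_2\nu\le1$, \eqref{eq:Y} and \eqref{eq:Z} give
\[
\cL^*(N)+C_1a(\hL+\nu Y)\le-\tfrac54aN+\omega aX+(2C_1+8C_1^2)a\nu Y\le-\tfrac98aN+\omega aX .
\]
Combining this with each sign in \eqref{eq:X}, and using $N\ge0$, we obtain
\begin{equation}\label{eq:twosided}
\cL^*(X+N)\le-\gamma_-(X+N),\qquad \cL^*(X-N)\ge-\gamma_+(X-N).
\end{equation}
Set $F=X+N$. Lemma~\ref{lem:comp} and $h\hI\le3\nu Y$ give $C^{-1}aW\le F\le CW$. With \eqref{eq:dynkin}, this proves the first assertion of (i).

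\subsection{The prefactor in (i)}

We now know that $\av X_t\le Ce^{-\gamma_-t}\av W_0$. For small $a$, \eqref{eq:Y} and \eqref{eq:Z} give
\[
\cL^*(Y+4C_1Z)\le-\tfrac98a(Y+4C_1Z)+C_1aX .
\]
Integrating, we get $\av{Y+Z}_t\le Ce^{-\gamma_-t}\av W_0$.

Next we let the weight widen with time. Put $b(s)=he^{2as}$ for $0\le s\le s_1=\log(1/h)/(2a)$, and $\Phi_s=\widehat{g_{b(s)}}+C_3Z$. Since $\partial_sg_b=\frac43a\,c\,g_b/(b+c)$, \eqref{eq:gb} gives $\partial_sg_b+a\cA g_b\le2a(h/b)g_b$. Choose the constant $C_3$ so large that the terms in $\hL$ from lemma~\ref{lem:inter} have a nonpositive sum. As $g_b\ge b/3$,
\[
(\partial_s+\cL^*)\Phi_s\le2a\frac hb\,\widehat{g_b}+Ca^2\hI\le Cae^{-2as}\Phi_s .
\]
By Gronwall's lemma, $\av{\Phi_{s_1}}_{t+s_1}\le C\av{\Phi_0}_t$. Now $\Phi_0=Y+C_3Z$, and $W\le C\Phi_{s_1}$ by lemma~\ref{lem:comp}. Hence
\[
\av W_{t+s_1}\le Ce^{-\gamma_-t}\av W_0 .
\]
Since $e^{\gamma_-s_1}\le h^{-1/2}$, this proves the second assertion of (i) at times at least $s_1$. At earlier times it follows from $\av W_t\le\av W_0$.

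\subsection{Proof of (ii)}

By \eqref{eq:down}, $\av W_{1/a}\le C$ for every $\rho_0$. With (i), we get $\av W_t\le Ca^{-1/2}e^{-\gamma_-t}$ for $t\ge1/a$. Using $W\ge\mu\Pi^\perp$ at this point would cost a factor $1/a$. The following argument costs only $a^{-1/2}$.

Let $\lambda>0$, $R=(W+\lambda)^{-1}$, $\psi\in\cH^2$ and $\phi=R\psi$. Completing the square gives
\[
R[V_k\psi]\ge2\re\av{V_k\psi,V_k\phi}-(W+\lambda)[V_k\phi].
\]
Summing over $k$ and subtracting $\av{\phi,W\psi}$, we find $\cL^*(R)[\psi]\ge-\cL^*(W)[\phi]$. For $G=WR=I-\lambda R$, the second inequality of \eqref{eq:W2} then yields
\[
\cL^*(G)\le-\mu\lambda WR^2+\tfrac\beta2\lambda G^2 .
\]
Choose $\lambda=e^{-\mu s}$, so that $\partial_sG=\mu\lambda WR^2$. As $0\le G\le I$, we obtain $(\partial_s+\cL^*)G\le\frac\beta2e^{-\mu s}G$. At $s=0$ we have $G\le W$. At $s=s_2=\mu^{-1}\log(1/\mu)$ we have $\lambda=\mu$, hence $G\ge\Pi^\perp/2$. Since $\beta\le\mu$, Gronwall's lemma gives
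\[
\av{\Pi^\perp}_{t+s_2}\le2e^{1/2}\av W_t .
\]
From $\mu=2a+O(a^2)$ we get $e^{as_2}\le Ca^{-1/2}$. Therefore $p(t)\le Ca^{-1}e^{-\gamma_-t}$ for $t\ge s_2+1/a$. At earlier times this bound follows from $p\le1$.

Finally, apply \eqref{eq:diamond} with $t_0=\log(1/a)/\gamma_-$. We have $p(s)\le Ce^{-\gamma_-(s-t_0)}$, and $\mu/2\ge\gamma_-$ for small $a$. So $\Delta(t)\le C(1+\sqrt\tau+\tau)e^{-\tau}$, which proves (ii).

\subsection{Proof of (iii)}

Take as initial state the unit vector $\psi_*\propto e^{-(x_1-\pi)^2/(2h)}$. In this state $x_1-\pi$ and $\xi_1$ are centred Gaussian variables of variance $h/2$. Also $\xi_2=-(\delta/h)x_1$ with $\delta/h\le h$. Hence $\|\psi_*\|_2\le C$ and $K[\psi_*]\le Ch$.

\emph{The rate.} We have $U_1^{\pm1/2}\psi_*=\pm i\psi_*$, so $D_1\psi_*=2i\psi_*$. Since $\Gamma(x)\ge e^{-(x-\pi)^2/h}$, it follows that $X[\psi_*]\ge4/\sqrt2$. Also $Y[\psi_*]\le C$.

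To bound $Z[\psi_*]$, write $K=2\sum_j\sinh^2(\xi_j/2)$ and let $\varsigma$ be either of the operators $\sinh(\xi_1/2)$, $\sinh(\xi_2/2)$. The Glauber identity gives $\|[\varsigma,D_j]\psi_*\|\le Ch$, and
\[
\|D_j\varsigma\psi_*\|^2\le\|\varsigma\psi_*\|\,\|D_j^\dagger D_j\varsigma\psi_*\|\le C\sqrt h .
\]
So $Z[\psi_*]\le C\sqrt h$, and $(X-N)[\psi_*]\ge1$ for small $a$. Since $X-N\le\hI\le W$, the second inequality of \eqref{eq:twosided} gives $\av W_t\ge e^{-\gamma_+t}$.

By \eqref{eq:down}, there is an operator $0\le T\le CI$ with $\Tr(We^{\cL/a}\rho)=\Tr(T\rho)$ for all states $\rho$. It vanishes on $\cC$, so $T\le C\Pi^\perp$. Hence $C\av{\Pi^\perp}_t\ge\av W_{t+1/a}$, which gives the first lower bound on $\av{\Pi^\perp}_t$.

\emph{The cutoff.} It remains to prove $\av\Pi_t\le Cae^{at}$. We may assume $e^{at}\le1/h$. For $h\le b\le1/h$, let
\[
u_b=\frac{bc}{bc+2-c}.
\]
On $\mathbb R$ it takes values in $[0,1]$, and
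\[
u_b'\sin x=-2u_b(1-u_b),\qquad b\,\partial_bu_b=u_b(1-u_b),\qquad u_{1/b}(x)=1-u_b(x+\pi).
\]
For $b\ge1$ and $|\im x|\le1/(2\sqrt b)$, the denominator has real part at least $7/4$ by \eqref{eq:strip}, so $1-u_b$ is bounded there. By the identities above and Cauchy's estimate, $u_b$ is a weight for all $b\in[h,1/h]$, and $|u_b''|\le C(b+1/b)$ on $\mathbb R$.

Let $b(s)=e^{a(t-2s)}$ for $0\le s\le t$. Then $\partial_su_b=a\,u_b'\sin x$, and lemma~\ref{lem:gen} gives
\[
\frac d{ds}\av{u_{b(s)}(x_1)}_s\le Ca^2(b+1/b)+Ca\av\Lambda_s .
\]
The estimate on $\cL^*(K)$ in the same lemma gives $a\int_0^t\av\Lambda_sds\le C(a+a^2t)$. At $s=0$ we have $u_b\le e^{at}c/2$ and $\av{c(x_1)}_0\le h/4$. So the operator $u=u_{b(t)}(x_1)$ satisfies $\av u_t\le Cae^{at}$.

For a unit vector $\phi\in\cC$, the equations $U_1^{\pm1}\phi=\phi$ read $e^{\mp ix_1}\phi=e^{-h/2}e^{\mp\xi_1}\phi$. Thus
\[
(\cos x_1)[\phi]=e^{-h/2}(\cosh\xi_1)[\phi]\ge1-h/2 .
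\]
Since $(I-u)^2\le I-u\le\frac12e^{at}(1-\cos x_1)$, we get $\|(I-u)\Pi\|^2\le he^{at}/4$. Finally,
\[
\Pi\le2u\Pi u+2(I-u)\Pi(I-u)\le2u+\tfrac12he^{at},
\]
and therefore $\av\Pi_t\le Cae^{at}$.\qed

\section{Three operator inequalities}\label{app:ineq}

We keep the notation of appendix~\ref{app:two}, with $a$ small. The proofs below rely only on appendix~\ref{app:one} and on \eqref{eq:shift}.

\begin{lemma}\label{lem:comp}
$\hI\le W\le2(\hI+\hK)\le CW$.
\end{lemma}

\begin{proof}
The first two inequalities follow from \eqref{eq:WD}. Since $\hK\ge0$, it suffices to prove $\hK\le CW$ separately on the spectral subspaces $\{W>1\}$ and $\{W\le1\}$. On the first, $\hK[\psi]\le C\|\psi\|_1^2\le CW[\psi]$. On the second, use $K\le C\sum_kU_k^\dagger U_k$ and $U_kD_j=\pm D_jU_k$ to get
\[
\hK[\psi]\le C\sum_k\hI[\psi+V_k\psi]\le C(W+\Sigma)[\psi]\le C(W+W^2)[\psi]\le CW[\psi].\qedhere
\]
\end{proof}

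Let $O_r(h^2)$ denote a linear combination, with coefficients $O(h^2)$, of boundedly many monomials $e^{iu\cdot x+v\cdot\xi}$ with bounded $u$ and order at most $r$. The Glauber factors between such monomials have modulus $e^{O(h)}$, so the bounds of appendix~\ref{app:one} hold for them with absolute constants. Since $\|f\|_{3/2}^2\le C(I+\Lambda)[f]$, the form of an $O_3(h^2)$ term is bounded by $Ch^2(I+\Lambda)$.

For $\sigma=\pm1$, let $\cL_\sigma^*$ be $\cL^*$ with $U_2,U_4$ replaced by $\sigma U_2,\sigma U_4$.

\begin{lemma}\label{lem:gen}
For every weight $g$ and $\sigma=\pm1$,
\begin{align*}
\cL_\sigma^*(g(x_1))&=(h^2g''-a\sin x\,g')(x_1)+O(a\Lambda+a^2I),\\
\cL^*_\sigma(K)&\le-a\Lambda+Ca^2(I+\Lambda).
\end{align*}
\end{lemma}

\begin{proof}
We have $U_j^{\pm1}=e^{-h/2}e^{\pm ix_j}e^{\mp\xi_j}=e^{\mp\xi_j/2}e^{\pm ix_j}e^{\mp\xi_j/2}$. So the pair $V_j,V_{j+2}$ contributes to $\cL^*(G)$ the term
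\begin{equation}\label{eq:pair}
e^{-h}\sum_\pm\Big(e^{\mp\xi_j}e^{\mp ix_j}Ge^{\pm ix_j}e^{\mp\xi_j}-\re\big(e^{\mp2\xi_j}G\big)\Big)+i[H_j,G],
\end{equation}
where $H_j=e^{-\xi_j/2}\sin(x_j)e^{-\xi_j/2}-e^{\xi_j/2}\sin(x_j)e^{\xi_j/2}$. The sign $\sigma$ only multiplies $H_2$. We abbreviate $x=x_1$ and $\xi=\xi_1$.

\emph{A preliminary bound.} Let $E$ be real on $\mathbb R$, and holomorphic and $O(1)$ for $|\im x|<\sqrt h/4$. Let $\varsigma=\sinh s\xi$ with $0<s\le1$. By \eqref{eq:shift} and Cauchy's estimate, $\|[\varsigma,E]f\|\le C\sqrt h\|f\|_1$. Hence
\begin{equation}\label{eq:pre1}
|\av{Ef,\varsigma^2f}|\le C\|\varsigma f\|^2+C\sqrt h\,\|f\|_1\|\varsigma f\|\le C(\Lambda+hI)[f].
\end{equation}
Expanding $\cosh s\xi=1+2\sinh^2(s\xi/2)$, we deduce
\begin{equation}\label{eq:pre2}
\sum_\pm e^{\pm s\xi}Ee^{\pm s\xi}=2\cosh(s\xi)E\cosh(s\xi)+2\sinh(s\xi)E\sinh(s\xi)=2E+O(\Lambda+hI).
\end{equation}

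\emph{The pair $j=1$ acting on $g(x)$.} By \eqref{eq:shift}, the term \eqref{eq:pair} equals
\[
e^{-h}\sum_\pm e^{\pm\xi}E_1e^{\pm\xi}+\sum_\pm e^{\pm\xi/2}E_2e^{\pm\xi/2},
\]
where
\[
E_1=g(x)-\tfrac12\big(g(x+ih)+g(x-ih)\big),\qquad E_2=i\sin x\,\big(g(x+\tfrac{ih}2)-g(x-\tfrac{ih}2)\big).
\]
Apply Cauchy's estimates to $g$ and to $g'\sin x$. For $1\le n\le4$ and $|\im x|\le\sqrt h/3$, they give $|g^{(n)}|\le Ch^{-n/2}$ and $|g^{(n)}\sin x|\le Ch^{-(n-1)/2}$. So \eqref{eq:pre2} applies to $E_1/h$ and $E_2/h$. On $\mathbb R$, Taylor's formula gives
\[
E_1=\tfrac12h^2g''+O(h^2),\qquad E_2=-hg'\sin x+O(h^2).
\]
This pair therefore contributes $h^2g''-a\sin x\,g'+O(h\Lambda+h^2I)$.

\emph{The pair $j=2$ acting on $g(x)$.} The operator $\xi_2$ commutes with $x$, and periodicity gives $e^{\mp ix_2}g(x)e^{\pm ix_2}=g(x\mp\delta)$. The sum in \eqref{eq:pair} is thus the multiplication operator $\sum_\pm e^{\mp2\xi_2}(g(x\mp\delta)-g(x))$. Since $\delta\le h^2$, it is bounded in modulus by
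\[
C\big(h^{3/2}|\sinh2\xi_2|+h^3\cosh2\xi_2\big)\le C(h\Lambda+h^2I).
\]
The Hermitian operator $J=i[\sin x_2,g(x)]$ has norm at most $Ch^{3/2}$, and
\[
i[H_2,g(x)]=-4\re\big(\sinh(\xi_2/2)\,J\cosh(\xi_2/2)\big)=O(h\Lambda+h^2I)
\]
by the Cauchy--Schwarz inequality. This proves the first estimate.

\emph{The operator $K$.} Take $G=\cosh\xi$. For $j=1$, the first part of \eqref{eq:pair} is
\[
e^{-h}\sum_\pm e^{\mp2\xi}\big(\cosh(\xi\pm h)-\cosh\xi\big)=-2a\sinh^2\xi\cosh\xi+O_3(h^2).
\]
Expanding the Glauber factors to first order in $h$ gives
\[
i[H_1,\cosh\xi]=a\sinh\xi\,\cos x\,\sinh\xi+O_2(h^2),
\]
and $\pm\sinh\xi\cos x\sinh\xi\le\sinh^2\xi\cosh\xi$. The pair $j=2$ contributes $O_3(h^2)$, because $U_2^{\pm1}$ and their adjoints commute with $e^{\xi}$ and $e^{-\xi}$ up to factors $e^{\pm i\delta}$. These bounds do not depend on the signs of $H_1$ and $H_2$, and they apply equally to $\cosh\xi_2$. Adding them proves the second estimate.
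\end{proof}

\begin{lemma}\label{lem:inter}
For every weight $g$,
\[
\cL^*(\widehat g)=a\,\widehat{\cA g}+O(a\hL+a^2\hI),\qquad \cL^*(\hK)\le-\tfrac78a\hL+Ca^2\hI .
\]
\end{lemma}

\begin{proof}
The rotation $(Q,P)\mapsto(P,-Q)$ permutes the $V_k$, preserves $K$ and $\Lambda$, and sends $(x_1,D_1,D_2)$ to $(x_2,D_2,-D_1)$. It is therefore enough to treat $D_1^\dagger GD_1$, for $G=g(x_1)$ and $G=K$.

Let $\sigma=(-1)^d$, and let $\widetilde V_k$ be the jump operators of $\cL^*_\sigma$. Since $[z_1,z_2]=2\pi id$, we have $D_1V_k=\widetilde V_kD_1$. With $f_j=D_j\psi$, this gives
\begin{equation}\label{eq:inter}
\cL^*(D_1^\dagger GD_1)[\psi]=\cL_\sigma^*(G)[f_1]-\re\sum_k\big\langle Gf_1,(D_1V_k^\dagger-\widetilde V_k^\dagger D_1)V_k\psi\big\rangle .
\end{equation}
Lemma~\ref{lem:gen} handles the first term.

\emph{Even $k$.} The operators $U_1^{\pm1/2}$ commute with $U_k^\dagger$ up to factors $\sigma e^{i\delta}$ or $\sigma e^{-i\delta}$. Also $V_k\psi=\pm U_2^{\pm1/2}f_2$. So the second vector in the scalar product is $O_2(h^2)f_2$, and the term is bounded by
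\[
Ch^2\|Gf_1\|_{1/2}\|f_2\|_{3/2}\le Ch^2\|f_1\|_{3/2}\|f_2\|_{3/2}\le Ch^2(\hI+\hL)[\psi].
\]

\emph{Odd $k$.} Drop the index $1$ from $U,D,x,\xi$. The two terms add up to $\re(GM)[f_1]$, where
\[
M=\sum_\pm\pm\big[D,(U^{\pm1})^\dagger\big]U^{\pm1/2}.
\]
Using $U^s(U^r)^\dagger=e^{sra}(U^r)^\dagger U^s$, we find
\[
M=h\sum_\pm(U^{\pm1})^\dagger(U^{\pm1}+I)+O_2(h^2)=a\big(\cosh2\xi+\cos x\cosh\xi+i\sin x\sinh\xi\big)+O_2(h^2).
\]

Let $G=g(x)$. By \eqref{eq:pre1} with $E=g$ and $E=g\cos x$,
\[
\re(g\cosh2\xi+g\cos x\cosh\xi)=cg+O(\Lambda+hI).
\]
The derivative of $g\sin x$ is bounded on the strip. So by \eqref{eq:shift}, the form of $\re(ig\sin x\sinh\xi)=\frac i2[g\sin x,\sinh\xi]$ is bounded by $Ch\|f_1\|\|f_1\|_1$. Since $g(x)$ is bounded on $\cH^1$, the remainder in $M$ contributes at most $Ch^2\|f_1\|_1^2$. Thus $\re(gM)=a\,cg+O(a\Lambda+a^2I)$. As $h^2=ah/2$, \eqref{eq:inter} gives the first estimate.

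Let $G=K=2\sum_j\varsigma_j^2$, with $\varsigma_j=\sinh(\xi_j/2)$. The Glauber factors between monomials in $x_1,\xi_1,\xi_2$ are $1+O(h)$. Reordering therefore gives
\[
\re(KM)=2a\sum_j\varsigma_j\Big(\cosh2\xi+\tfrac12\sum_\pm e^{\pm\xi/2}\cos x\,e^{\pm\xi/2}\Big)\varsigma_j+O_3(h^2).
\]
The bracket is at least $\cosh2\xi-\cosh\xi\ge0$. Hence $\cL^*(\hK)\le-a\hL+Ca^2(\hI+\hL)$, which implies the second estimate for small $a$.
\end{proof}

\end{document}
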